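# The Cost of Saving Windows in Deterministic Finite-Memory Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakamoto's algorithm for learning simple deterministic finite-memory automata ends by minimizing the number of windows (registers) of its hypothesis. We ask how close one can come to the minimum number $r$ of windows while keeping the number of states polynomial in that of the target. In the original model, a counting argument shows that even $r^c$ windows do not suffice, for any constant $c$.

Our main results concern *typed erasing* automata, which may empty windows and whose state determines which windows are in use. For every fixed $\varepsilon>0$ and large $s$, such an automaton with $s$ states has an equivalent one with at most $rs^{\varepsilon}$ windows and polynomially many states. The best possible degree of this polynomial is at least $2^{\Omega(1/\varepsilon)}$ and at most $2^{O((1/\varepsilon)\log(1/\varepsilon))}$. Hence, for typed erasing automata of size polynomial in $r$, polynomial size can always be kept with $r^{1+\varepsilon}$ windows, but not always with $r^{1+o(1)}$ windows. The lower bounds are unconditional and use explicit languages.

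## 1 Introduction

Angluin [1] showed that regular languages can be learned from membership and equivalence queries in polynomial time. Her learner returns the minimum automaton, so its output is never larger than the target. Sakamoto [13] took this problem to infinite alphabets, using the finite-memory automata of Kaminski and Francez [7]. Such an automaton has a finite control and finitely many *windows*, each of which can hold one input symbol. Sakamoto's targets, the dfma#'s, are deterministic and start with all windows empty.

A dfma# has two measures of size, states and windows. Sakamoto's learner gives priority to the second: its last procedure, **Mini**, is designed to reach the least possible number $r$ of windows (Lemma 7 of [13]). The number of states of the output, like the running time, is bounded in terms of a finite-state automaton for the restriction of the target to a finite alphabet. That automaton can be exponentially larger than the target. One would like a bound polynomial in the size of the target itself, at the price of some spare windows if necessary. The present paper studies how many spare windows are needed for so small an output to exist.

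The difficulty is that a stored symbol cannot be moved to another window. Most work on minimization and learning uses models without this restriction. Benedikt, Ley and Puppis [4] keep the stored symbols in a list, and obtain canonical automata that store only the *memorable* symbols. Moerman et al. [10] learn nominal automata, which have no numbered windows, and Balachander et al. [2] let transitions permute the registers. Trade-offs between states and registers have been observed in the model of [4] when well-typedness is dropped [8], and for cost register automata [3]. Murawski, Ramsay and Tzevelekos [11] classify the models with numbered windows, and in particular distinguish whether windows may be erased. In [12] they test equivalence in polynomial time for deterministic automata that may erase windows and whose state determines the windows in use. We call these automata *typed erasing*.

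For dfma#'s the answer is negative and the proof is short. For every $c$ there are dfma#'s with polynomially many states in $r$ such that every equivalent automaton with $r^c$ windows has $2^{\Omega(r\log r)}$ states (Theorem 1). Thus no learner that approximates the minimum number of windows polynomially can run in time polynomial in the size of the target, whatever queries it uses. The example hides information in the choice of which windows are filled, and typed automata cannot do this. Erasure is needed for a different reason: without it, obsolete symbols alone can force factorially many states (Proposition 2).

For typed erasing automata there is a threshold. We construct automata with $C^{O(D)}$ states, for any $D\ge2$ and any power of two $C\ge 8D$, such that every equivalent erasing automaton with at most $Cr$ windows, typed or not, has at least $C^{2^D}$ states (Theorem 2). Conversely, for fixed $\varepsilon>0$ and large $s$, every typed erasing automaton with $s$ states can be reduced to $rs^\varepsilon$ windows at polynomial cost (Theorem 3). The two results show that the optimal degree $e(\varepsilon)$ of this polynomial satisfies
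$$2^{\Omega(1/\varepsilon)}\le e(\varepsilon)\le 2^{O((1/\varepsilon)\log(1/\varepsilon))}.$$
As far as we know, neither the finiteness of $e(\varepsilon)$ nor its unboundedness was known.

The closest earlier argument comes from data structures. Demaine, Meyer auf der Heide, Pagh and Pătraşcu [5] consider $r$ keys that must keep their positions among $r+t$ slots under insertions and deletions. They show that this takes $\Omega(r\log(r/t))$ bits of memory, because the final positions reveal part of the history. We also add up revealed information by the chain rule for entropy. Their bound, however, vanishes at $2r$ slots, and their key sets range over exponentially many possibilities. We need a bound for far more than $2r$ slots and only polynomially many key sets. Our construction uses polynomial hashing in the style of Wegman and Carter [14]. The treatment of frequent keys in our upper bound is related to the halving algorithm (cf. [9]).

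Section 2 fixes the models. Section 3 proves the lower bounds. Section 4 gives the procedure behind the upper bound, proves it correct and estimates its size. Section 5 lists what remains open.

## 2 Preliminaries

Let $\hat\Sigma$ be a countably infinite alphabet and let $\#\notin\hat\Sigma$. We write $[k]=\{1,\dots,k\}$, and $w^{-1}L=\{z\mid wz\in L\}$. Logarithms are binary. An *assignment* is a string $u\in(\hat\Sigma\cup\{\#\})^k$ in which no symbol of $\hat\Sigma$ is repeated. Window $i$ is *empty* if $u[i]=\#$.

**Definition 1** *(cf. [7], [11], [13]).* An *erasing automaton* with $k\ge1$ windows is a tuple $\mathcal A=\langle S,p_0,\#^k,\rho,\mu,F\rangle$. Here $S$ is a finite set of states, $p_0\in S$, $F\subseteq S$, $\rho:S\to[k]$, and $\mu:S\times[k]\to S\times2^{[k]}$.

A *configuration* is a pair $(p,u)$ of a state and an assignment, and the initial one is $(p_0,\#^k)$. On input $a$, let $i$ be the window that contains $a$. If there is none, let $i=\rho(p)$ and write $a$ into window $i$. Then, with $\mu(p,i)=(p',E)$, the automaton empties the windows in $E$ and enters $p'$. It accepts a string if it ends in $F$. It is a *dfma#* if $E=\emptyset$ in all transitions.

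Note that a symbol stored in two consecutive configurations occupies the same window in both.

**Definition 2** *(cf. [12]).* An erasing automaton is *typed* if any two reachable configurations with the same state have the same empty windows.

Let $L(p,u)$ be the language accepted from $(p,u)$, and let $L(\mathcal A)=L(p_0,\#^k)$. Transitions commute with renaming of symbols, which gives the following.

**Proposition 1** *(cf. Kaminski and Francez [7]).* *For every permutation $\pi$ of $\hat\Sigma$ we have $L(p,\pi u)=\pi L(p,u)$. If $(p,u)$ is reachable, so is $(p,\pi u)$.*

Erasure adds no languages, by the following standard simulation.

**Lemma 1** *If no reachable configuration of an erasing automaton $\mathcal A$ has more than $m$ nonempty windows, then some dfma# with $m+1$ windows accepts $L(\mathcal A)$.*

*Proof.* The dfma# keeps in its state the state $p$ of $\mathcal A$ and an injection $f$ from the nonempty windows of $\mathcal A$ into $[m+1]$. Its window $f(i)$ holds the content of window $i$ of $\mathcal A$. It writes absent symbols into a window outside the image of $f$. If the input symbol is found in window $f(i)$, it follows $\mu(p,i)$. If the symbol is found in, or written into, a window $j$ outside the image, then the symbol is new to $\mathcal A$. In that case the dfma# sets $f(\rho(p))=j$ and follows $\mu(p,\rho(p))$. Erased windows are removed from the domain of $f$. □

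**Definition 3** For a language $L$ accepted by an erasing automaton, $r(L)$ is the least number of windows of a dfma# accepting $L$.

This is the parameter $r$ of [13]. When an automaton is under discussion, $r$ refers to its language.

## 3 Lower bounds

This section has three parts. We first introduce languages that force an automaton to maintain a table, and settle the case of dfma#'s. We then construct a family of tables and prove the main lower bound for it.

### 3.1 Table languages

Let $U$ be a finite ordered set of *keys*, and let $\mathcal F$ be a family of subsets of $U$ with $\emptyset\in\mathcal F$. Put $N=|\mathcal F|+|U|$. Give the keys and the members of $\mathcal F$ distinct binary codes $\langle\cdot\rangle$ of length $2+\lceil\log N\rceil$, all beginning with $01$. These codes have at most $2N$ proper prefixes.

**Definition 4** A *history* consists of two different symbols, which serve from then on as the bits $0$ and $1$, followed by a sequence of *requests*. It determines a current set $X\in\mathcal F$ and an injective *table* $\theta$ from $X$ to the symbols other than the bits. Initially $X=\emptyset$.

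A request for $Y\in\mathcal F$ is $\langle Y\rangle$ followed by $|Y\setminus X|$ symbols. It deletes the entries of $X\setminus Y$, assigns these symbols to the keys of $Y\setminus X$ in order, and makes $Y$ the current set. The new table must again be injective and avoid the bits.

The language $L(\mathcal F)$ consists of the strings $w\langle x\rangle\theta(x)$, where $w$ is a history with table $\theta$ and $x$ belongs to its current set.

**Lemma 2** *Let $N\ge4$ and $m=\max_{X\in\mathcal F}|X|$. Then $L(\mathcal F)$ is accepted by a typed erasing automaton with $|U|+3$ windows and at most $N^3$ states. Moreover, $r(L(\mathcal F))\le m+3$.*

*Proof.* Use one window for each key, one for each bit, and a spare window that receives new symbols wherever they are forbidden. The states are:

- two states for reading the bits;
- pairs of a set $X$ and a proper prefix of a code;
- triples $(X,Y,j)$, used when $j<|Y\setminus X|$ symbols of a request have been loaded;
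- pairs $(X,x)$ with $x\in X$, used before the last symbol;
- an accepting state and a rejecting sink.

The windows of $X\setminus Y$ are erased as soon as $\langle Y\rangle$ has been read. While loading, $\rho$ points to the empty window of the next key, and a symbol found in any other window causes rejection. All windows are erased on entering the accepting state or the sink. This automaton is typed, and has at most $4+2N|\mathcal F|+|\mathcal F|^2|U|+|\mathcal F||U|\le N^3$ states. At most $m+2$ windows are nonempty, so Lemma 1 applies. □

From now on all histories use the same two symbols as $0$ and $1$.

**Lemma 3** *Let $\mathcal B$ be any erasing automaton accepting $L(\mathcal F)$.*

1. *After a history $w$ with table $\theta$, each $\theta(x)$ is stored in some window $\varphi_w(x)$. The map $\varphi_w$ is injective, and the window of $x$ does not change while $x$ stays in the current set.*
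2. *If two histories $w,w'$ lead $\mathcal B$ to the same state and $\varphi_w(x)=\varphi_{w'}(x')$, then $x=x'$.*

*Proof.* Suppose that $vz$ is accepted and that a symbol $b$ is not stored after $v$. By Proposition 1, replacing $b$ throughout $z$ by a symbol not in $vz$ gives another accepted string.

Apply this to $w\langle x\rangle\theta(x)$. The symbol $\theta(x)$ must be stored at every moment from its assignment to $x$ until the last symbol is read, since otherwise a string with a wrong last symbol is accepted. This proves (1). Likewise, each bit is stored from its first occurrence until its last occurrence is read, since otherwise a string with an invalid code is accepted. Both bits occur in every code. So, in the situation of (2), the bits occupy the same windows after $w$ as after $w'$, namely those they occupied after the first two symbols.

Now run $\mathcal B$ on $\langle x\rangle\theta(x)$ after $w$, and on $\langle x\rangle\theta'(x')$ after $w'$, where $\theta'$ is the table of $w'$. In the first run nothing is written, and every symbol is found in the window it occupied after $w$. By induction on the steps, the second run finds its symbols in the same windows, makes the same erasures and visits the same states. Hence $w'\langle x\rangle\theta'(x')$ is accepted. This means $\theta'(x)=\theta'(x')$, so $x=x'$. □

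**Theorem 1** *For all $t,m\ge2$ there is a dfma# with $O(t^2m)$ states whose language $L$ satisfies $t\le r(L)\le t+3$, such that every erasing automaton for $L$ with $W$ windows has at least $(tm/W)^t$ states.*

*Proof.* Take the keys $[t]\times[m]$, with codes as above. A history now consists of the two bits followed, for $i=1,\dots,t$, by the code of some key $(i,j_i)$ and a symbol not seen before, which is assigned to that key. Let $L$ again consist of the strings $w\langle x\rangle\theta(x)$.

A dfma# for $L$ has a window for each key, two windows for the bits and a spare one. It counts the rounds, decodes each key and stores the next symbol in that key's window. At the end it decodes $x$ and accepts if the last symbol is found in the window of $x$. It need not remember the $j_i$, so $O(t^2m)$ states suffice. If we let it erase everything on rejection, at most $t+2$ windows are ever nonempty. Thus $r(L)\le t+3$ by Lemma 1.

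The proof of Lemma 3 applies to $L$ without change. Part (1) gives $r(L)\ge t$. By part (2), at most $W$ different keys occur in the histories that lead to any one state. Suppose that $W_i$ of these keys have first component $i$. Then the state is reached by at most $\prod_iW_i\le(W/t)^t$ of the $m^t$ choices of $(j_1,\dots,j_t)$. □

For a fixed positive integer $c$, take $m=t^{c+1}$ and $t$ large. Then at most $r^c$ windows force at least $t^t$ states.

The next example explains why our upper bound must use erasure.

**Proposition 2** *Let $|U|=t\ge2$ and $\mathcal F=\{\emptyset,U\}$. Every dfma# accepting $L(\mathcal F)$ has at least $t!$ states, however many windows it has.*

*Proof.* After $01\langle U\rangle b_1\cdots b_t$, the bits and all the $b_i$ are stored. Continue with $\langle\emptyset\rangle\langle U\rangle$ and then with the $b_i$ in any order. A dfma# does not change its assignment during this continuation. Two different orders assign some $b_i$ to different keys, so they lead to different states by Lemma 3(2). □

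### 3.2 Rows and sieves

Fix an integer $D\ge2$ and a power of two $C\ge8D$. Put $q=C^4$, and let $\mathbb F$ be the field with $q^7$ elements. Let $U$ be the set of polynomials over $\mathbb F$ of degree less than $D$. Partition $U$ in any way into $q$ *rows* $R_1,\dots,R_q$, each of size
$$\nu=|U|/q=q^{7D-1}.$$

Fix $\Gamma\subseteq\mathbb F$ with $|\Gamma|=|\mathbb F|/q$. For $\xi\in\mathbb F$ and a monic polynomial $g$ of degree four over $\mathbb F$, define the *sieve*
$$H_{\xi,g}=\{x\in U\mid g(x(\xi))\in\Gamma\}.$$
There are at most $q^{35}$ sieves. Evaluation at $\xi$ takes all values equally often, and $g$ takes each value at most four times. Hence a sieve has at most $4\nu$ keys. A *random sieve* is obtained by choosing $\xi$ and $g$ uniformly and independently.

**Lemma 4** *Let $P$ be a collection of at least $\nu/q$ disjoint two-element subsets of $U$. Let $G$ be the intersection of $D+1$ independent random sieves. The probability that $G$ contains no pair from $P$ is at most $q^{-2}$.*

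*Proof.* The values of a random $g$ at up to four distinct points are independent and uniform. So two keys lie in a random sieve together with probability at least $q^{-2}$, whether or not they agree at $\xi$.

Two distinct keys agree at fewer than $D$ points. So four distinct keys all lie in a random sieve with probability at most
$$q^{-4}+6Dq^{-7}=q^{-4}(1+\eta),\qquad\text{where }\eta=6Dq^{-3}.$$

Let $J$ be the number of pairs of $P$ contained in $G$, and let $\lambda=\mathbb E J$. Then
$$\lambda\ge|P|\,q^{-2(D+1)}\ge q^{5D-4}\ge2q^2$$
and
$$\mathbb EJ^2\le\lambda+|P|^2q^{-4(D+1)}(1+\eta)^{D+1}\le\lambda+\lambda^2(1+\eta)^{D+1}.$$
Since $q\ge48D^2$, we have $(D+1)\eta\le1/(4q^2)$, and hence $(1+\eta)^{D+1}-1\le1/(2q^2)$. Chebyshev's inequality gives
$$\Pr[J=0]\le\frac1\lambda+(1+\eta)^{D+1}-1\le q^{-2}.\qquad\square$$

Let $\mathcal F$ consist of all unions of at most $D+1$ sets, each of which is a row or a sieve.

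We generate requests from a complete binary tree of height $D$, whose leaves are numbered $1,\dots,2^D$ from left to right. Every node $v$ carries a sieve $H_v$. Every leaf $i$ also carries a row index $a_i\in[q]$. The requests are those of **Play**$(\text{root},\emptyset)$ in Figure 1. To make the history unique, we always load the first unused symbols of $\hat\Sigma$.

```
Play(v, Z)
begin
  if (v is the leaf i) then
    request Z ∪ R_{a_i}.
  else
    let v' and v'' be the left and right children of v.
    Play(v', Z).
    Play(v'', Z ∪ H_{v'}).
  end if
  request Z ∪ H_v.
end
```

Figure 1: Procedure **Play**

Let $G_i$ be the intersection of the $D+1$ sieves on the path from leaf $i$ to the root.

**Lemma 5** *All requested sets belong to $\mathcal F$. Moreover, for every leaf $i$:*

1. *the requests before the call at $i$, and the argument $Z$ of that call, depend only on $a_1,\dots,a_{i-1}$ and on sieves off the path from $i$ to the root;*
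2. *every key of $R_{a_i}\cap G_i$ belongs to every requested set from the first request at $i$ to the end.*

*Proof.* In a call at depth $j$, the set $Z$ is the union of at most $j$ sieves, namely those of the left siblings of nodes on the current path. This gives the first assertion. A sieve $H_v$ is first used at the end of the call at $v$, which gives (1).

For (2), let $x\in R_{a_i}\cap G_i$. Both requests at $i$ contain $x$. Suppose that $x$ survives to the end of the call at a node $v$ of the path other than the root. If $v$ is a left child, all requests in the call at its sibling contain $H_v$, and hence $x$. The last request of the parent contains the parent's sieve, and hence $x$. The claim follows by induction along the path. □

### 3.3 Counting states

With few windows, an automaton must use many of the same windows for different rows. It cannot tell which keys will survive, because the relevant sieves are revealed later. We show that its final state therefore retains information about the rows chosen at the $2^D$ leaves, although each requested set is described by only $D+1$ rows and sieves.

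**Theorem 2** *Let $D\ge2$ be an integer and let $C\ge8D$ be a power of two. There is a language $L$ such that:*

1. *$L$ is accepted by a typed erasing automaton with at most $C^{650D}$ states;*
2. *$C^{26D}\le r(L)\le C^{28D}$;*
3. *every erasing automaton for $L$ with at most $C\cdot r(L)$ windows has at least $C^{2^D}$ states.*

*Proof.* Let $L=L(\mathcal F)$ for the family above. We have
$$N\le(q^{35}+q+1)^{D+1}+q^{7D}\le C^{141(D+1)}\le C^{212D},$$
so Lemma 2 gives (1). Lemmas 2 and 3(1) give
$$\nu\le r(L)\le4(D+1)\nu+3\le7D\nu.$$
As $\nu=C^{28D-4}$, this proves (2).

Let $\mathcal B$ accept $L$, with state set $S$ and with $W\le Cr(L)\le\frac78C^2\nu$ windows. Choose a random sieve for every node and a uniform row index for every leaf, all independently. Write $\mathbf H$ for the tuple of sieves, $\mathbf a$ for the tuple of indices, and $a_{<i}$ for $(a_1,\dots,a_{i-1})$. Let $p$ be the state of $\mathcal B$ at the end of the resulting history.

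*Clashes.* Consider a leaf $i$, called with argument $Z$. For each $b\in[q]$, let $\varphi_{i,b}:R_b\to[W]$ be the injection that gives the windows of the keys of $R_b$ if the next request is $Z\cup R_b$. Say that $b\ne b'$ *clash* if the images of $\varphi_{i,b}$ and $\varphi_{i,b'}$ share at least $\nu/q$ windows.

Among any $C^2$ indices, two clash. Otherwise the union of their images would have at least
$$C^2\nu-\binom{C^2}{2}\frac{\nu}{q}>C^2\nu-\frac\nu2>W$$
elements.

*Good leaves.* For clashing $b,b'$, consider the pairs $\{x,x'\}$ with
$$x\in R_b,\qquad x'\in R_{b'},\qquad\varphi_{i,b}(x)=\varphi_{i,b'}(x').$$
There are at least $\nu/q$ of them. They are disjoint two-element sets, since the rows are disjoint and both maps are injective. Call the leaf $i$ *good* if, for all clashing $b,b'$, at least one of these pairs is contained in $G_i$.

Whether $i$ is good is determined by $\mathbf H$ and $a_{<i}$. By Lemma 5(1), the maps $\varphi_{i,b}$ are independent of the sieves that define $G_i$. Lemma 4 therefore gives
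$$\Pr[i\text{ is good}]\ge1-\binom q2q^{-2}\ge\frac12.$$

*What the final state reveals.* Fix values of $\mathbf H$ and $a_{<i}$ for which $i$ is good. Take two completions of $a_{<i}$ whose $i$th entries $b,b'$ clash, and let $w,w'$ be the resulting histories. Choose a pair $\{x,x'\}\subseteq G_i$ as above. By Lemmas 5(2) and 3(1),
$$\varphi_w(x)=\varphi_{i,b}(x)=\varphi_{i,b'}(x')=\varphi_{w'}(x').$$
Since $x\ne x'$, Lemma 3(2) shows that $w$ and $w'$ end in different states. So once $p$ is also given, no two possible values of $a_i$ clash, and fewer than $C^2$ values are possible.

Write $\operatorname{Ent}$ for Shannon entropy. Averaging over the good case and its complement, we obtain
$$\operatorname{Ent}(a_i\mid\mathbf H,a_{<i},p)\le\tfrac12\log C^2+\tfrac12\log C^4=3\log C.$$
The chain rule now yields
$$2^D\cdot4\log C=\operatorname{Ent}(\mathbf a\mid\mathbf H)\le\operatorname{Ent}(p)+\sum_{i=1}^{2^D}\operatorname{Ent}(a_i\mid\mathbf H,a_{<i},p)\le\log|S|+2^D\cdot3\log C.$$
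Hence $|S|\ge C^{2^D}$. □

## 4 Saving windows at polynomial cost

We now show that the number of windows allowed in Theorem 2 cannot be raised to $rs^\varepsilon$, for any fixed $\varepsilon>0$, without losing superpolynomiality. We first describe a procedure that assigns windows to keys. We then prove it correct and convert it into an automaton. Finally we count windows and states.

**Definition 5** Let $\mathcal F$ be a nonempty finite family of finite sets. A *placement* is an injection $\varphi:X\to[W]$ with $X\in\mathcal F$. A *placement system* for $\mathcal F$ with $W$ windows is a nonempty set $\Phi$ of placements with the following property. For every $\varphi\in\Phi$ and every $Y\in\mathcal F$, some $\psi\in\Phi$ has domain $Y$ and agrees with $\varphi$ on their common keys.

### 4.1 Procedure Place

Fix integers $K\ge2$, $h\ge1$ and $1\le m<K^h$. Put $\beta=2h+2$ and $\sigma=K^h$, and define
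$$W_0=m,\qquad W_d=K^2m+\beta W_{d-1},\qquad M_0=1,\qquad M_d=(\sigma^{h+2}M_{d-1})^\beta.$$

We prove the following by induction on $d=0,\dots,h$.

$(*_d)$ *Every nonempty family of at most $K^d$ sets, each with at most $m$ keys, has a placement system with $W_d$ windows and at most $M_d$ members.*

For $d=0$ one injection suffices. Let $d\ge1$, assume $(*_{d-1})$, and let $\mathcal F$ be a family as in $(*_d)$.

Call a key *popular* if it lies in more than $K^{d-2}$ members of $\mathcal F$. By counting incidences, the set $T$ of popular keys has at most $K^2m$ elements. A *trace* is a set
$$B=(Y_1\cap\dots\cap Y_j)\setminus T,\qquad Y_1,\dots,Y_j\in\mathcal F,\quad1\le j\le h.$$
For a trace $B$, put
$$\mathcal F_B=\{Y\in\mathcal F\mid|B\cap Y|>|B|/K\}.$$
Thus $\mathcal F_\emptyset=\emptyset$. If $B\ne\emptyset$, then $\mathcal F_B$ contains every member of $\mathcal F$ that includes $B$, and
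$$|\mathcal F_B|\cdot|B|/K\le\sum_{Y\in\mathcal F}|B\cap Y|\le|B|K^{d-2}.$$
So $1\le|\mathcal F_B|\le K^{d-1}$. For each nonempty trace $B$, fix a placement system $\Phi_B$ for $\mathcal F_B$ as given by $(*_{d-1})$. Also fix an injection $\iota_Y:Y\to[W_{d-1}]$ for each $Y\in\mathcal F$.

Each popular key gets a private window. In addition there are two *sides*, each consisting of $h+1$ *banks* of $W_{d-1}$ windows. This takes at most $W_d$ windows.

The procedure remembers the current set $X$, a set $B$, and two lists *Old* and *New* of injections into $[W_{d-1}]$. It also remembers which side belongs to which list. The $j$th entry of a list is read as a map into the $j$th bank of that list's side. A key $x\in X$ is placed by the first applicable rule:

1. If $x\in T$, use its private window.
2. If $x\in B$, use the first entry of *Old* whose domain contains $x$.
3. Otherwise, use the first entry of *New* whose domain contains $x$.

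Initially $X=B=\emptyset$ and both lists are empty. Figure 2 shows how a request for $Y\in\mathcal F$ is served.

```
Place(Y)
begin
  if (Y ∈ F_B) then                                     (a)
    replace the last entry of New by a member of Φ_B
    that has domain Y and agrees with that entry.
  else if (B ∩ Y ≠ ∅) then                              (b)
    B := B ∩ Y.
    append to New a member of Φ_B with domain Y.
  else                                                  (c)
    append ι_Y to New.
    Old := New, keeping the side of New.
    New := the empty list, on the other side.
    B := Y \ T.
    if (B ≠ ∅) then append to New a member of Φ_B with domain Y.
  end if
  X := Y.
end
```

Figure 2: Procedure **Place**

The set $B$ holds the keys that may still use the old side. As long as more than a $1/K$ fraction of them is present, the requests come from the smaller family $\mathcal F_B$ and are served recursively. Otherwise $B$ shrinks by a factor of at least $K$. After at most $h$ such steps the old side is free, and its description can be forgotten.

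### 4.2 Correctness

**Lemma 6** *The procedure **Place** is well defined, and the placements obtained after nonempty sequences of requests form a placement system $\Phi$ for $\mathcal F$.*

*Proof.* We maintain the following invariant.

- *Old* has at most $h+1$ entries, and their domains cover $B$.
- If $B=\emptyset$, then $X\subseteq T$ and *New* is empty.
- If $B\ne\emptyset$ and *New* has $j$ entries, then $1\le j\le h$ and $|B|\le m/K^{j-1}$. Moreover, $B$ is an intersection of $j$ members of $\mathcal F$ with $T$ removed, and the last entry of *New* belongs to $\Phi_B$ and has domain $X$.

Case (a) is possible by Definition 5 and preserves the invariant.

In case (b), *New* grows to length $j+1$, and the new set $B$ satisfies $1\le|B|\le m/K^j<K^{h-j}$. Hence $j+1\le h$, and $B$ is a trace. Since $B\subseteq Y$, we have $Y\in\mathcal F_B$, so the required member of $\Phi_B$ exists.

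In case (c), *Old* receives at most $h+1$ entries, and $\iota_Y$ covers the new set $B$. The remaining assertions hold with $B=\emptyset$ or with $j=1$.

By the invariant, the three rules give every key of $X$ a window. Two keys in the same bank are placed by the same injection, so the resulting map is injective.

It remains to show that a key $x\in(X\cap Y)\setminus T$ keeps its window.

In cases (a) and (b), *Old* is unchanged, and $x$ belongs to $B$ afterwards exactly if it did before. So assume $x\notin B$. Some entry of *New* contains $x$ in its domain, since the last one does. Appending an entry does not change the first such entry. The replacement in (a) changes neither its position nor its value at $x$.

In case (c) we had $x\notin B$, so $x$ was placed by *New*. Afterwards $x\in B$, and $x$ is placed by the same entry in the same bank, now regarded as part of *Old*. □

To pass from placement systems to automata we use supports. A finite set $\Delta\subseteq\hat\Sigma$ *supports* a language $L'$ if $\pi L'=L'$ for every permutation $\pi$ fixing $\Delta$ pointwise. The intersection of two finite supports is a support (Gabbay and Pitts [6]). Hence a language with a finite support has a least one, $\operatorname{supp}L'$. Its elements are the memorable symbols of [4]. Directly from the definition,
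$$\operatorname{supp}(\pi L')=\pi\operatorname{supp}L',\qquad\operatorname{supp}(a^{-1}L')\subseteq\operatorname{supp}L'\cup\{a\}.\tag{1}$$
By Proposition 1, the symbols of $u$ support $L(p,u)$.

**Lemma 7** *Let $\mathcal A$ be a typed erasing automaton with at most $s$ states, and let $L=L(\mathcal A)$. There is a nonempty family $\mathcal F$ of at most $s$ sets, each of size at most $\min(r(L)+1,s)$, with the following property. Every placement system $\Phi$ for $\mathcal F$ with $W$ windows yields a typed erasing automaton for $L$ with $W$ windows and at most $s|\Phi|$ states.*

*Proof.* For a reachable configuration $(p,u)$, put
$$X_p=\{i\mid u[i]\in\operatorname{supp}L(p,u)\},\qquad Y_p=X_p\cup\{\rho(p)\}.$$
Since $\mathcal A$ is typed, any two reachable configurations with state $p$ differ by a permutation of $\hat\Sigma$. So $X_p$ depends only on $p$. Let $\mathcal F$ be the family of the sets $Y_p$.

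The language $L(p,u)$ equals $w^{-1}L$ for some $w$. It is therefore also accepted from a configuration of a dfma# with $r(L)$ windows, which gives $|X_p|\le r(L)$. Along a run, $|X_p|$ starts at $0$ and by (1) grows by at most one per step. All the values $0,\dots,|X_p|$ thus occur, at different states, and so $|X_p|<s$.

Define $\mathcal A'$ as follows.

- Its states are the pairs $(p,\varphi)$, where $p$ is reachable and $\varphi\in\Phi$ has domain $Y_p$. Such a pair is final if $p$ is. The initial state is any pair with first component $p_0$.
- In state $(p,\varphi)$, a new symbol is written into window $\varphi(\rho(p))$.
- For $i\in Y_p$, let $p'$ be the state in $\mu(p,i)$, and choose $\varphi'\in\Phi$ with domain $Y_{p'}$ that agrees with $\varphi$. On window $\varphi(i)$, the automaton enters $(p',\varphi')$ and erases all windows outside $\varphi'(X_{p'})$.

Transitions on other windows are never used and may be arbitrary.

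We claim that if $\mathcal A'$ is in configuration $((p,\varphi),v)$ after $w$, then the nonempty windows of $v$ are exactly $\varphi(X_p)$, and $\mathcal A$ has a reachable configuration $(p,u)$ with
$$L(p,u)=w^{-1}L\qquad\text{and}\qquad u[i]=v[\varphi(i)]\quad\text{for all }i\in X_p.$$
This holds initially. Let $a$ be the next symbol.

*Case 1.* Suppose $a=v[\varphi(i)]$ with $i\in X_p$. Then $a=u[i]$, and the two automata take corresponding transitions. By (1), $X_{p'}\subseteq X_p$.

*Case 2.* Suppose $a$ does not occur in $v$. Then $a\notin\operatorname{supp}L(p,u)$. If $a$ occurs in $u$, exchange it with a symbol not in $u$. This preserves reachability, the language $L(p,u)$, and the contents of the windows in $X_p$. So we may assume that $a$ does not occur in $u$. Now $\mathcal A$ writes $a$ into $\rho(p)$, while $\mathcal A'$ writes it into $\varphi(\rho(p))$, and they take corresponding transitions. By (1), $X_{p'}\subseteq Y_p$.

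In both cases, for $j\in X_{p'}$, window $j$ of $\mathcal A$ and window $\varphi(j)=\varphi'(j)$ of $\mathcal A'$ hold the same symbol after the step. All other windows of $\mathcal A'$ are empty. This proves the claim, and the claim shows that $\mathcal A'$ is typed and accepts $L$. □

### 4.3 Size

**Lemma 8** *The statement $(*_d)$ holds for all $d\le h$. Moreover, $W_d\le2\beta^dK^2m$ and $M_d\le\sigma^{\beta^{d+1}}$.*

*Proof.* To finish the induction, we count the members of the system $\Phi$ of Lemma 6. Each is determined by $X$, $B$, the allocation of the sides, and the two lists.

There are at most $\sigma$ choices for $X$ and at most $\sigma^h$ traces. The lists have at most $2h+1$ positions in total. Each position is vacant, or holds some $\iota_Y$, or holds a member of $\Phi_{B'}$ for some trace $B'$. This gives at most $1+\sigma+\sigma^hM_{d-1}\le\sigma^{h+2}M_{d-1}$ choices per position. Hence
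$$|\Phi|\le2\sigma^{h+1}(\sigma^{h+2}M_{d-1})^{2h+1}\le M_d.$$

Solving the recurrences, and using $h+2\le\beta-1$, we get
$$W_d\le K^2m(1+\beta+\dots+\beta^d)\le2\beta^dK^2m,$$
$$\log_\sigma M_d=(h+2)(\beta+\dots+\beta^d)\le\beta^{d+1}.\qquad\square$$

**Theorem 3** *Let $s\ge2$ and $h\ge1$ be integers. If a typed erasing automaton with at most $s$ states accepts $L$, then so does a typed erasing automaton with at most*
$$16(2h+2)^h\,s^{2/h}\,r(L)\ \text{ windows}\qquad\text{and}\qquad s^{(2h+2)^{h+2}}\ \text{ states.}$$

*Proof.* Let $m=\min(r(L)+1,s)\le2r(L)$ and $K=\lfloor s^{1/h}\rfloor+1\le2s^{1/h}$. Then $m\le s<K^h=\sigma\le s^{h+1}$. Apply Lemma 8 with $d=h$ to the family of Lemma 7. The resulting automaton has at most $2\beta^hK^2m\le16\beta^hs^{2/h}r(L)$ windows. Its number of states is at most $s\cdot s^{(h+1)\beta^{h+1}}\le s^{\beta^{h+2}}$. □

For $\varepsilon>0$, let $e(\varepsilon)$ be the infimum of the numbers $e$ with the following property. For all large $s$, every typed erasing automaton with at most $s$ states has an equivalent erasing automaton with at most $rs^\varepsilon$ windows and at most $s^e$ states. We can now state the main result.

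**Theorem 4** *The number $e(\varepsilon)$ is finite for every $\varepsilon>0$, and as $\varepsilon\to0$,*
$$2^{\Omega(1/\varepsilon)}\le e(\varepsilon)\le2^{O((1/\varepsilon)\log(1/\varepsilon))}.$$
*The same bounds hold if the equivalent automaton is required to be typed.*

*Proof.* For the upper bound, take $h=\lceil3/\varepsilon\rceil$ in Theorem 3. For large $s$ we have $16(2h+2)^h\le s^{1/h}$, so at most $rs^\varepsilon$ windows are used.

For the lower bound, let $\varepsilon\le1/1300$ and $D=\lfloor1/(650\varepsilon)\rfloor$. Take any large power of two $C$, and put $s=C^{650D}$. Then $s^\varepsilon\le C$, so Theorem 2 forces $C^{2^D}=s^{2^D/(650D)}$ states. □

**Corollary 1**

1. *For all $c,\delta>0$ there is $c'$ such that, for large $r$, every typed erasing automaton with at most $r^c$ states has an equivalent one with at most $r^{1+\delta}$ windows and at most $r^{c'}$ states.*
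2. *For $c=25$, this fails for every $c'$ if $r^{1+\delta}$ is replaced by any function $f(r)=r^{1+o(1)}$, even if the new automaton need not be typed.*
3. *For every integer $j\ge1$ and infinitely many $r$, there is a typed erasing automaton with at most $r^{25}$ states such that every equivalent erasing automaton with at most $r(\log r)^j$ windows has $2^{r^{\Omega(1/\log\log r)}}$ states.*

*Proof.* Part (1) is Theorem 4 with $\varepsilon=\delta/c$. For the other parts, note that the automata of Theorem 2 have at most $r^{25}$ states.

For (2), fix $D$ and let $C$ grow. Eventually $f(r)/r\le r^{1/(28D)}\le C$, so at least $C^{2^D}\ge r^{2^D/(28D)}$ states are needed. This exponent is unbounded in $D$.

For (3), let $D$ grow, and let $C$ be the least power of two with $C\ge D^{j+1}$. Then $\log r=\Theta(D\log D)$. For large $D$ we therefore have $C\ge8D$, $C\ge(\log r)^j$ and $D=\Theta(\log r/\log\log r)$. Theorem 2 gives at least $2^{2^D}$ states. □

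## 5 Concluding remarks

We have studied how far the output of Sakamoto's learner can be made small in states and windows at once. For dfma#'s, no polynomial approximation of the minimum number of windows is compatible with a polynomial number of states. For typed erasing automata of size polynomial in $r$, the boundary lies between $r^{1+o(1)}$ and $r^{1+\varepsilon}$ windows. The lower bounds concern the size of the output, so they apply to every learning or minimization algorithm. The upper bound shows that a small automaton exists; it does not provide a learning algorithm.

Three questions remain open. First, the bounds on $\log e(\varepsilon)$ differ by a factor of order $\log(1/\varepsilon)$. This factor comes from the $2h+2$ banks used at each level of **Place**. Second, with $2r$ windows we obtain $2^{r^{\Omega(1/\log\log r)}}$ states for typed targets of polynomial size, and we do not know whether $2^{r^{\Omega(1)}}$ can be forced. Third, the small automata of Theorem 1 are not typed, and those of Theorem 2 use erasure. Theorem 3 also applies to targets that are typed and never erase, but our lower bounds do not cover them.

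## References

[1] D. Angluin. *Learning regular sets from queries and counterexamples.* Information and Computation, 75:87–106, 1987.

[2] M. Balachander, E. Filiot, R. Gentilini and N. Tzevelekos. *Register automata with permutations.* Proceedings of MFCS, 2025.

[3] Y. I. Benalioua, N. Lhote and P.-A. Reynier. *Minimizing cost register automata over a field.* arXiv:2307.13505, 2023.

[4] M. Benedikt, C. Ley and G. Puppis. *What you must remember when processing data words.* Proceedings of the Alberto Mendelzon Workshop on Foundations of Data Management, 2010.

[5] E. D. Demaine, F. Meyer auf der Heide, R. Pagh and M. Pătraşcu. *De dictionariis dynamicis pauco spatio utentibus.* Proceedings of LATIN, 2006. arXiv:cs/0512081.

[6] M. J. Gabbay and A. M. Pitts. *A new approach to abstract syntax with variable binding.* Formal Aspects of Computing, 13:341–363, 2002.

[7] M. Kaminski and N. Francez. *Finite-memory automata.* Theoretical Computer Science, 134:329–363, 1994.

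[8] Y. Li, Q. Tang and D.-D. Yen. *Hyper-minimization for deterministic register automata.* arXiv:2605.03535, 2026.

[9] N. Littlestone. *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.* Machine Learning, 2:285–318, 1988.

[10] J. Moerman, M. Sammartino, A. Silva, B. Klin and M. Szynwelski. *Learning nominal automata.* Proceedings of POPL, pp. 613–625, 2017.

[11] A. S. Murawski, S. J. Ramsay and N. Tzevelekos. *Bisimilarity in fresh-register automata.* Proceedings of LICS, 2015. Extended version: arXiv:2005.06411.

[12] A. S. Murawski, S. J. Ramsay and N. Tzevelekos. *Polynomial-time equivalence testing for deterministic fresh-register automata.* Proceedings of MFCS, 2018.

[13] H. Sakamoto. *The learnability of simple deterministic finite-memory automata.* DOI Technical Report TR-CS-127, Department of Informatics, Kyushu University, 1996.

[14] M. N. Wegman and J. L. Carter. *New hash functions and their use in authentication and set equality.* Journal of Computer and System Sciences, 22:265–279, 1981.
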